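# The Statistical Price of Reconstructing Strata: Tight Half-Epoch Risk Bounds for SGD with Equal-Sized Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what gradient-based stratification can cost mini-batch SGD in population risk. We consider smooth Lipschitz convex losses, $n$ training instances, mini-batch size $b$, and runs of at most half an epoch that return a random iterate. In each iteration, the training set is split into $k\ge C\ln n$ equal-sized strata that minimize the variance surrogate of SGD-RS among all such partitions. With the best constant learning rate, the worst-case excess risk is $\Theta\big(n^{-1/2}+b/n+(k/(bn))^{1/3}\big)$, while uniform sampling incurs only the first two terms. For $b\le\sqrt n/2$ and the tuning that is optimal for uniform sampling, the worst-case excess risk is $\Theta(k/b)$. This happens although every instance is drawn with probability exactly $b/n$ and no gradient is reweighted. Our upper bound covers every stratification rule with proportional allocation.

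## 1 Introduction

Mini-batch Stochastic Gradient Descent (SGD) is statistically efficient. On smooth convex problems, a single pass over $n$ instances with a moderate batch size attains the optimal excess population risk $O(n^{-1/2})$ [Dekel *et al.*, 2012]. Many sampling strategies reduce the variance of its gradient estimates, and they are usually analyzed through the training loss alone.

One such strategy is *stratified sampling*. Zhao and Zhang [2014] form strata by clustering the feature vectors once. Liu *et al.* [2020] propose SGD-RS, which clusters the current component gradients and rebuilds the strata as the iterate moves. They bound the variance by a $k$-means objective, state improved rates for the empirical risk, and report better test losses in experiments. Faghri *et al.* [2020] also cluster gradients. These works leave open whether the improvement can be guaranteed for the population risk.

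A separate line of research studies *generalization in stochastic convex optimization*. For non-smooth losses, full-batch gradient descent can overfit [Amir *et al.*, 2021; Schliserman *et al.*, 2024; Livni, 2024], and so can SGD after its first epoch [Vansover-Hager *et al.*, 2025]. For smooth losses, SGD is stable [Hardt *et al.*, 2016], and the same generalization bound holds for every batch schedule that is independent of the data [Nikolakakis *et al.*, 2023]. Schliserman *et al.* [2025] show that sharpness-aware methods can overfit on smooth losses, but those methods take gradients at perturbed points. Stratified SGD is covered by none of these results, since its batches depend on the data while its estimates are unbiased.

In this paper, we show that the guarantee does not extend to the population risk, and we find the size of the loss. Our results concern smooth Lipschitz convex losses, a constant learning rate $\eta\le1$, and $T\le n/(2b)$ iterations. The contributions are the following.

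- We construct a problem on which $k\ge C\ln n$ optimal equal-sized strata cause excess risk of order at least $\frac{kT}{n}\min\{1,\eta^2T/b\}$. The estimate is the plain mini-batch average and all inclusion probabilities are uniform. The harm therefore comes from the dependence between draws alone.
- We prove an upper bound for every rule that chooses $k$ strata with proportional allocation. It matches the lower bound up to a universal constant whenever $\eta^2T\le b$, and also after $\eta$ and $T$ are tuned.

For example, suppose $C\ln n\le k=b/2$ and $b\le\sqrt n/2$. This ratio $k/b$ is used in five of the six experiments of Liu *et al.* [2020]. The tuning that gives uniform sampling the rate $n^{-1/2}$ then gives constant worst-case excess risk, and the best tuning gives $n^{-1/3}$.

The lower bound concerns an idealized version of SGD-RS, which minimizes the surrogate exactly over equal-sized partitions in every iteration. We do not impose the clusterability assumption that Liu *et al.* use to analyze their stratifying routine. Our results do not contradict their rates for the empirical risk.

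**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\Pi_K$ is the projection onto $K$. We write $[m]=\{1,\dots,m\}$, $\mathbf e_z$ for a basis vector, and $\mathbf 1_B$ for the indicator vector of $B$. The constants $c,C,C_0,C_1$ and those in $O(\cdot)$ and $\Theta(\cdot)$ are positive and universal.

## 2 Preliminaries

**Definition 1** (Admissible problem). *A problem consists of a closed convex set $W$ in the unit ball of $\mathbb R^d$ with $\mathbf 0\in W$, a distribution over instances $z$, and a loss $\ell(\mathbf w;z)$. It is admissible if every $\ell(\cdot;z)$ is convex and $1$-smooth on $\mathbb R^d$, and $\|\nabla\ell(\mathbf w;z)\|\le2$ on $W$.*

Given i.i.d. instances $z_1,\dots,z_n$, let $f_s=\ell(\cdot;z_s)$ and $f=\frac1n\sum_sf_s$. The population risk is $F=\mathbb E_z\ell(\cdot;z)$, and $\mathbf w^*$ minimizes $F$ over $W$. The *excess risk* of $\mathbf w$ is $F(\mathbf w)-F(\mathbf w^*)$.

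### 2.1 Stratified Sampling with Proportional Allocation

At iteration $t$, the algorithm partitions $[n]$ into strata $A^t_1,\dots,A^t_k$ such that every $b_i^t=b|A_i^t|/n$ is a positive integer. The partition may depend on the training set and on the past. Independently for each $i$, a uniformly random subset of size $b_i^t$ is drawn from $A_i^t$. With $B^t$ denoting the union of these subsets,

$$\mathbf w^0=\mathbf 0,\qquad \mathbf w^{t+1}=\Pi_W\Big(\mathbf w^t-\frac\eta b\sum_{s\in B^t}\nabla f_s(\mathbf w^t)\Big).\tag{1}$$

As in SGD-RS, the output $\tilde{\mathbf w}$ is uniform on $\{\mathbf w^0,\dots,\mathbf w^{T-1}\}$. The case $k=1$ is uniform sampling.

Every index belongs to $B^t$ with conditional probability $b/n$, so the estimate in (1) is unbiased. Its variance is at most the surrogate of Liu *et al.* [2020],

$$\hat V^t(A^t)=\frac1{nb}\sum_{i=1}^k\sum_{s\in A_i^t}\Big\|\nabla f_s(\mathbf w^t)-\frac1{|A_i^t|}\sum_{s'\in A_i^t}\nabla f_{s'}(\mathbf w^t)\Big\|^2\le\frac4b.\tag{2}$$

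**Assumption 1** (Half an epoch). *$0<\eta\le1$, $T\ge1$, and $bT\le n/2$.*

### 2.2 Balanced SGD-RS

*Balanced SGD-RS* is method (1) in which $A^t$ minimizes (2) over all partitions into $k$ strata of equal size. Ties may be broken in any way. Equal sizes are the simplest way to make the allocation exactly proportional, and the only way when $k=b$.

**Assumption 2** (Number of strata). *$k$ divides $n$ and $b$, and $k\ge C_0\ln n$ for a sufficiently large constant $C_0$.*

Since $n\ge k$ and $n\ge2$, this assumption also makes $n$ large. We write

$$r=\frac bk,\qquad N=\frac nk,\qquad m=\Big\lfloor \frac k2\Big\rfloor,\qquad \Psi=\frac{kT}{n}\min\Big\{1,\frac{\eta^2T}{b}\Big\}.$$

## 3 Construction

In this section, we build the hard problem. We suppose that Assumptions 1 and 2 hold and that, for a large constant $C_1$,

$$\Psi\ge C_1\Big(\frac1{\eta T}+\frac\eta b\Big).\tag{3}$$

The other case is handled by two elementary examples. Since $\Psi\le T^2/n$, (3) gives $T\ge n^{1/3}$, and hence $N/r=n/b\ge2n^{1/3}$.

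The run has two phases. In the first, the optimal strata let the mini-batches certify that certain rare instances are missing from the entire training set. In the second, the strata transmit a codeword naming those instances, and the iterate stores it. A rare instance has a large loss at any iterate whose codeword declares it missing. No training instance pays this penalty, but fresh instances do.

Penalties indexed by a code go back to Feldman [2016]. Storing past samples in tiny coordinates of the iterate is used by Schliserman *et al.* [2024] and Livni [2024] to direct non-smooth gradients. Here the stored history only breaks ties in the $k$-means objective.

### 3.1 Instances and Channels

Let $\mu=1/400$, let $\pi_0$ be the universal constant of Lemma 4, and put

$$T_1=\lfloor\mu\pi_0T/800\rfloor,\qquad Q=\{0,\dots,T_1-1\}\times[m].$$

An instance is a *kind* together with an independent uniform tag in $[n^5]$. Let $Z$ be the finite set of instances. There are three sorts of kinds.

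- Each *channel* $j\in[m]$ has two *signal kinds* $j^+$ and $j^-$, each of probability $\frac1{2k}\big(1-\frac1{2\sqrt r}\big)$.
- Each $(t,j)\in Q$ is a *probe kind* of probability $1/n$.
- A *filler kind* takes the remaining probability.

**Definition 2** (Regular training set). *A training set is regular if its instances are distinct, each signal kind occurs between $\frac N2-\frac{3N}{8\sqrt r}$ and $\frac N2-\frac N{8\sqrt r}$ times, each probe kind occurs at most $\frac N{4\sqrt r}$ times, and at least $|Q|/5$ probe kinds are absent.*

On a regular training set, we identify mini-batches with $b$-subsets of $Z$. Let $X_j(B)$ count the instances of kinds $j^+$ and $j^-$ in $B$. Channel $j$ *fires* if $X_j(B)\ge r+\sqrt r$.

Suppose that neither kind is split among strata. The channel is *closed* if the two kinds share a stratum, and *open* otherwise. A closed channel has $X_j\le r$ and cannot fire.

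A *codebook* assigns a word $\mathbf c_{p,t}\in\{0,1\}^m$ to every $p\subseteq Q$ and $0\le t<T$. For $t<T_1$, all words are the all-ones vector.

### 3.2 Steering the Strata

A *history* is a sequence $H=(B^0,\dots,B^{t-1})$ of $b$-subsets of $Z$ with $t<T$. If $t\ge T_1$, let

$$p(H)=\{(t',j)\in Q:\text{channel }j\text{ fires in }B^{t'}\}.$$

For a history of length $t$, define a symmetric matrix $\Gamma_H$ on $Z\times Z$. Its nonzero entries are as follows.

- Signal instances of different channels have entry $-1$.
- Instances of kinds $j^+$ and $j^-$ have entry $+1$ if $t\ge T_1$ and $\mathbf c_{p(H),t}(j)=0$. Otherwise they have entry $-1$.
- If $t<T_1$, an instance of probe kind $(t,j)$ and a signal instance of channel $j$ have entry $n$.

Adding a large multiple of the identity makes $\Gamma_H$ positive semidefinite. Hence there are vectors $\boldsymbol\gamma_z(H)\in\mathbb R^Z$ with $\langle\boldsymbol\gamma_z(H),\boldsymbol\gamma_{z'}(H)\rangle=\Gamma_H(z,z')$ for $z\ne z'$. A negligible convex term can insert these vectors into the gradients. Let $\epsilon=n^{-5}$.

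**Proposition 1.** *For every sufficiently small $\kappa>0$, there are convex $1$-smooth functions $\phi_z$ on $\mathbb R^Z\times\mathbb R^Z$, each $3\epsilon$-Lipschitz on the unit ball, with the following property. Start at $\mathbf q=\mathbf 0$ and apply $\mathbf q\leftarrow\mathbf q-\frac\eta b\sum_{z\in B}\nabla\phi_z(\mathbf q)$ along any history $H$. The resulting point satisfies $\|\mathbf q\|\le\epsilon(T+1)$ and*

$$\nabla\phi_z(\mathbf q)=\big(\mathbf g_H-\epsilon\mathbf e_z,\ \kappa\epsilon\,\boldsymbol\gamma_z(H)\big)\quad\text{for all }z,$$

*where $\mathbf g_H$ does not depend on $z$.*

### 3.3 Recording the Mini-batches

Set

$$a=\frac14\min\Big\{1,\sqrt{\frac b{\eta^2T}}\Big\},\qquad\rho=\frac{\eta a}{4b},\qquad\text{so that}\qquad\rho^2bT=\frac1{256}\min\Big\{1,\frac{\eta^2T}b\Big\}.\tag{4}$$

The model is $\mathbf w=(\mathbf v,\mathbf q)$. We describe $\mathbf v$ by normalized coordinates,

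$$\mathbf v=\Big(\rho\,\mathbf y,\ \rho\sqrt r\,\mathbf u,\ \mathbf h,\ \frac\rho{\sqrt k}\,\mathbf x\Big),\qquad \mathbf y\in\mathbb R^Z,\quad\mathbf u,\mathbf h\in\mathbb R^m,\quad\mathbf x\in\mathbb R^{Z\times m}.$$

Let $K$ be the polyhedron given by

$$\mathbf y\in[0,1]^Z,\quad\sum_zy_z\le b,\quad\mathbf u\in[0,1]^m,\quad\mathbf h=\mathbf 0,\quad x_{zj}\ge y_z+u_j-1\ \text{ for all }z,j.$$

Projection onto $K$ will write the firing channels into the rows $\mathbf x_z$ of the instances just drawn.

If $z$ has kind $j^\pm$, let $\boldsymbol\sigma_z=\mathbf e_j$ and $\boldsymbol\sigma'_z=\pm\mathbf e_j$. For other kinds, both vectors are zero. In the unnormalized coordinates of $\mathbf v$, define

$$\mathbf l_z=-a\Big(\mathbf e_z,\ \boldsymbol\sigma_z-\frac{r+\sqrt r/2}b\,\mathbf 1_{[m]},\ \boldsymbol\sigma_z',\ \mathbf 0\Big).$$

Since $k$ is large, $\|\mathbf l_z\|\le2a\le\frac12$.

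For a probe kind $\tau$, consider all $\mathbf x$ for which there are a set $p\subseteq Q$ with $\tau\notin p$ and $b$-subsets $B^0,\dots,B^{T-1}$ of $Z$ such that

$$\mathbf 0\le\mathbf x_z\le\sum_{t:\,z\in B^t}\mathbf c_{p,t}\quad\text{for all }z.\tag{5}$$

Let $\mathcal C_\tau$ be their convex hull. Put $K_z=\{\mathbf v\in K:\mathbf x\in\mathcal C_\tau\}$ if $z$ has probe kind $\tau$, and $K_z=K$ otherwise. The loss is

$$\ell(\mathbf w;z)=\tfrac12\operatorname{dist}(\mathbf v,K_z)^2+\langle\mathbf l_z,\mathbf v\rangle+\phi_z(\mathbf q),\tag{6}$$

where $\kappa$ is small enough for Proposition 1 and satisfies $\kappa^2\epsilon^2n^3<a^2$. We use either of two domains:

- **(W1)** the points of the unit ball with $\mathbf v\in K$;
- **(W2)** the whole unit ball, provided that $\eta=1$.

Each $K_z$ is closed and convex and contains $\mathbf 0$. The first term of (6) is therefore convex and $1$-smooth, with gradient norm at most $1$ on the unit ball. The last term acts on separate coordinates, so the problem is admissible. Its dimension is polynomial in $n$.

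## 4 Theoretical Analysis

In this section, we analyze the construction and then give the matching upper bound. Complete proofs are in the appendix.

### 4.1 The Strata Transmit the Codeword

We first describe a single projection.

**Lemma 2.** *Let $\mathbf v\in K$ have $\mathbf x\in[0,1]^{Z\times m}$. For a $b$-subset $B$ of $Z$, let $\mathbf v^+=\Pi_K\big(\mathbf v-\frac\eta b\sum_{z\in B}\mathbf l_z\big)$. Then $\mathbf y^+=\mathbf 1_B$. Moreover, $u_j^+=0$ if $X_j(B)\le r$, and $u_j^+=1$ if channel $j$ fires. Finally, $\mathbf x_z^+=\max\{\mathbf x_z,\mathbf u^+\}$ coordinatewise for $z\in B$, and the other rows are unchanged.*

Given the mini-batches of a run, define $\bar{\mathbf v}^0=\mathbf 0$ and $\bar{\mathbf v}^{t+1}=\Pi_K\big(\bar{\mathbf v}^t-\frac\eta b\sum_{z\in B^t}\mathbf l_z\big)$. Let $p$ be the set $p(H)$ determined by the first $T_1$ mini-batches.

**Lemma 3.** *Run balanced SGD-RS on (6) with a regular training set and any codebook. The following statements hold for all $t<T$.*

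1. *No signal kind is split, and no stratum contains signal instances of two channels.*
2. *For $t<T_1$, channel $j$ is open exactly when the probe kind $(t,j)$ is absent. For $t\ge T_1$, it is open exactly when $\mathbf c_{p,t}(j)=1$.*
3. *Under (W1), $\mathbf v^t=\bar{\mathbf v}^t$. Under (W2), $\mathbf v^t=\bar{\mathbf v}^{t-1}-\frac1b\sum_{z\in B^{t-1}}\mathbf l_z$ for $t\ge1$.*

In particular, every kind in $p$ is absent from the training set.

**Lemma 4.** *The training set is regular with probability $1-o(1)$. Given a regular training set, the past, and the current strata, the open channels fire independently. Each does so with a probability that depends only on the training set and the channel, and is at least a universal constant $\pi_0>0$.*

### 4.2 Lower Bound

The main idea is that random words assigned to different sets $p$ have little overlap. The stored word is then far from $\mathcal C_\tau$ for all $\tau\in p$ at once, and these kinds have total probability of order $kT/n$.

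**Theorem 5.** *Suppose Assumptions 1 and 2 and condition (3) hold. There is a codebook for which balanced SGD-RS on (6), under any tie-breaking rule, has the following property with probability at least $1/2$. Every iterate $\mathbf w^t$ with $T/2+1\le t<T$ has excess risk at least $c\Psi$, and so does the average of $\mathbf w^0,\dots,\mathbf w^{T-1}$.*

**Theorem 6.** *Under Assumptions 1 and 2, there is an admissible problem on which balanced SGD-RS, under any tie-breaking rule, satisfies*

$$\mathbb E F(\tilde{\mathbf w})-F(\mathbf w^*)\ge c\min\Big\{1,\ \frac1{\eta T}+\frac\eta b+\frac{kT}n\min\Big\{1,\frac{\eta^2T}b\Big\}\Big\}.$$

*If $\eta=1$, the domain can be taken to be the unit ball.*

### 4.3 Matching Upper Bound

A stratified mini-batch differs from a uniform one only in that $k$ counts are fixed. If these counts are randomly blurred, the mini-batch reveals only $O(k)$ bits about the undrawn instances. Comparing runs with less and less blurring gives the following bound.

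**Theorem 7.** *Under Assumption 1, for every admissible problem and every rule that chooses $k$ strata with proportional allocation,*

$$\mathbb E F(\tilde{\mathbf w})-F(\mathbf w^*)\le C\Big(\frac1{\eta T}+\frac\eta b+\frac{kT}n\ln\Big(1+\frac{\eta^2T}b\Big)\Big).$$

*For uniform sampling, the last term can be omitted.*

Let $R(\eta,T)$ be the supremum, over admissible problems, of the expected excess risk of balanced SGD-RS.

**Corollary 8.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\eta^2T\le b$, then $R(\eta,T)=\Theta\big(\min\big\{1,\frac1{\eta T}+\frac{k\eta^2T^2}{bn}\big\}\big)$.*
2. *If $b\le\sqrt n/2$, $T=\lfloor n/(2b)\rfloor$ and $\eta=\sqrt{b/T}$, then $R(\eta,T)=\Theta(k/b)$. Uniform sampling with these parameters has expected excess risk $O(n^{-1/2})$.*
3. *Over all $\eta$ and $T$ allowed by Assumption 1,*
$$\inf_{\eta,T}R(\eta,T)=\Theta\Big(\frac1{\sqrt n}+\frac bn+\Big(\frac k{bn}\Big)^{1/3}\Big).$$
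*The corresponding quantity for uniform sampling is $O(n^{-1/2}+b/n)$.*

**Remark.** The surrogate (2) never exceeds the variance of uniform sampling with replacement, and refining the strata can only decrease it. The worst-case population risk in part 2 instead grows linearly with $k$. Thus the surrogate alone cannot justify a choice of $k$.

## 5 Conclusion

We have determined the worst-case population risk of balanced SGD-RS within half an epoch for $k\ge C_0\ln n$, both when $\eta^2T\le b$ and under optimal tuning. Reconstructed strata pass information about undrawn instances to the iterate, even when every inclusion probability is uniform. The example is a worst case and makes no prediction about benchmark datasets. The sharp rates remain open for fewer strata, for several epochs, and for $k$-means without a size constraint. When $\eta^2T\gg b$, our two bounds differ by at most a factor of order $\ln(\eta^2T/b)$.

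## A Proofs for the Lower Bound

### A.1 Proof of Proposition 1

Choose $\lambda\in(0,\epsilon)$ such that $\theta=1-\eta\lambda$ is transcendental. For a history of length $t$, let

$$\mathbf P_H=\frac1b\sum_{t'<t}\theta^{\,t-1-t'}\mathbf 1_{B^{t'}}.$$

The coordinates of $b\mathbf P_H$ are polynomials in $\theta$ with coefficients in $\{0,1\}$. Hence distinct histories give distinct points. Define

$$G_z(\mathbf q_1,\mathbf q_2)=\max_H\Big\{\langle\mathbf P_H,\mathbf q_1\rangle-\tfrac12\|\mathbf P_H\|^2+\langle\boldsymbol\gamma_z(H),\mathbf q_2\rangle\Big\}.$$

At $(\mathbf P_H,\mathbf 0)$, the maximum is attained only by $H$. By finiteness, there is $\nu\in(0,1)$ such that every $G_z$ is affine on the ball of radius $2\nu$ around each of these points.

Convolve $G_z$ with a smooth probability density supported in the ball of radius $\nu$. The result $\tilde G_z$ is convex, $L_0$-Lipschitz and $L_0$-smooth for some finite $L_0$ common to all $z$. Within distance $\nu$ of $(\mathbf P_H,\mathbf 0)$, its gradient is $(\mathbf P_H,\boldsymbol\gamma_z(H))$. Set

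$$\phi_z(\mathbf q)=\frac\lambda2\|\mathbf q_1\|^2-\epsilon\langle\mathbf e_z,\mathbf q_1\rangle+\kappa\eta\epsilon^2\,\tilde G_z\Big(\frac{\mathbf q}{\eta\epsilon}\Big).$$

This function is convex and $(\lambda+\kappa L_0/\eta)$-smooth. On the unit ball, it is $(2\epsilon+\kappa\epsilon L_0)$-Lipschitz. Both bounds are as required for small $\kappa$.

In the variable $\mathbf q/(\eta\epsilon)$, a step multiplies the first block by $\theta$ and adds $\mathbf 1_B/b$ to it, up to an error of norm at most $\kappa L_0$ over both blocks. After the history $H$, this variable is within $\kappa L_0T$ of $(\mathbf P_H,\mathbf 0)$. For small $\kappa$ this distance is at most $\nu$, which gives the gradient formula. The norm bound follows from $\|\mathbf P_H\|\le T$. ∎

### A.2 Proof of Lemma 2

Before projection, the first two normalized blocks are

$$\tilde{\mathbf y}=\mathbf y+4\cdot\mathbf 1_B,\qquad\tilde u_j=u_j+\frac{4\,(X_j(B)-r-\sqrt r/2)}{\sqrt r}.$$

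For candidate values $(\mathbf Y,\mathbf U)$ of these blocks, the nearest feasible last block has entries $\max\{x_{zj},Y_z+U_j-1\}$. Thus $(\mathbf y^+,\mathbf u^+)$ minimizes

$$\sum_z(Y_z-\tilde y_z)^2+r\sum_j(U_j-\tilde u_j)^2+\frac1k\sum_{z,j}(Y_z+U_j-1-x_{zj})_+^2$$

subject to the box constraints and $\sum_zY_z\le b$. Each positive part is at most $Y_z$. The partial derivatives of the last term therefore lie in $[0,1]$ for $Y_z$ and in $[0,2r]$ for $U_j$.

Consequently, the full derivative in $Y_z$ is at most $-5$ for $z\in B$ and at least $-2$ for $z\notin B$. Suppose $Y_z<1$ for some $z\in B$. We could then decrease the objective by increasing $Y_z$, taking mass from outside $B$ if the sum constraint is tight. Hence $\mathbf y^+=\mathbf 1_B$.

If $X_j(B)\le r$, then $\tilde u_j\le-1$ and the derivative in $U_j$ is positive, so $u_j^+=0$. If channel $j$ fires, then $\tilde u_j\ge2$ and the derivative is negative for $U_j<1$, so $u_j^+=1$. Substituting $\mathbf y^+=\mathbf 1_B$ gives the formula for $\mathbf x^+$. ∎

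### A.3 Proof of Lemma 3

We use induction on $t$. Suppose that statements 1 and 2 hold before time $t$, that statement 3 holds at time $t$, and that $\mathbf q^t$ is the point given by Proposition 1 for the current history $H$. This is true for $t=0$.

*The distance term is common to the training set.* By Lemma 2, closed channels write nothing. Hence $\bar{\mathbf x}^t$ satisfies (5), with the past mini-batches extended arbitrarily. If $t\le T_1$, the set in (5) may be taken to be empty. Otherwise it may be taken to be $p$, which contains only absent kinds.

In either case, $\bar{\mathbf v}^t\in K_{z_s}$ for all $s$. For both domains, $\Pi_K\mathbf v^t=\bar{\mathbf v}^t$. Since $K_{z_s}\subseteq K$, the first term of (6) has the same gradient $\mathbf v^t-\bar{\mathbf v}^t$ for all $s$.

*The optimal strata.* The surrogate is unchanged when a common vector is subtracted from all gradients. We may therefore replace the gradient of an instance $z$ by

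$$\big(-a\mathbf e_z,\,-a\boldsymbol\sigma_z,\,-a\boldsymbol\sigma'_z,\,\mathbf 0,\,-\epsilon\mathbf e_z,\,\kappa\epsilon\boldsymbol\gamma_z(H)\big).$$

For distinct instances $z,z'$, these vectors have inner product

$$2a^2\cdot\mathbb 1[z,z'\text{ have the same signal kind}]+\kappa^2\epsilon^2\,\Gamma_H(z,z').\tag{7}$$

All strata have size $N$. Minimizing (2) is thus equivalent to maximizing the sum of (7) over unordered pairs within strata. By the choice of $\kappa$, the sum of the second terms varies by less than $2a^2$ between partitions. An optimal partition therefore first keeps every signal kind whole, which is feasible. Subject to this, it maximizes the sum of $\Gamma_H$.

That sum consists of a nonpositive cross-channel term and one term for each channel. Let $d_+,d_-$ be the numbers of instances of kinds $j^+,j^-$.

For $t\ge T_1$, the term of channel $j$ is zero if the channel is open. If it is closed, the term is $d_+d_-$ when $\mathbf c_{p,t}(j)=0$ and $-d_+d_-$ otherwise.

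For $t<T_1$, let $d_0$ be the number of instances of kind $(t,j)$. The best value for a closed channel is $nd_0(d_++d_-)-d_+d_-$. An open channel gives at most $nd_0\max\{d_+,d_-\}$, and exactly zero if $d_0=0$. Since $0<d_\pm<n$, closing is strictly better if $d_0\ge1$, and opening is strictly better if $d_0=0$.

All these maxima can be attained together, with a cross-channel term of zero. Indeed, give each channel two strata of its own. Regularity gives $d_++d_-+d_0\le N$, so the required instances fit. The remaining instances contribute nothing and fill the free places. Every optimal partition must therefore attain all the maxima, which proves statements 1 and 2.

*The next iterate.* By Lemma 2 and (4), for all $t'\le T$,

$$\|\bar{\mathbf v}^{t'}\|^2\le\rho^2(b+rm+mbT/k)\le2\rho^2bT\le1/128.$$

Also, $\|\mathbf l_z\|\le\frac12$ and $\epsilon(T+1)\le\frac14$. The unit-ball constraint is therefore inactive. Under (W1), the update is the projection onto $K$ that defines $\bar{\mathbf v}^{t+1}$. Under (W2), it is

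$$\mathbf v^{t+1}=\mathbf v^t-(\mathbf v^t-\bar{\mathbf v}^t)-\frac1b\sum_{z\in B^t}\mathbf l_z.$$

In both cases, $\mathbf q$ takes the step of Proposition 1. This completes the induction. ∎

### A.4 Proof of Lemma 4

Two instances coincide with probability at most $n^{-3}$. By Chernoff's bound, the count of a given signal kind leaves its allowed interval with probability at most $2e^{-N/(96r)}$. The count of a probe kind has mean $1$, and its allowed maximum is at least $n^{1/3}/2$. Since $N/r\ge2n^{1/3}$, a union bound shows that all these conditions hold with probability $1-o(1)$.

Each probe kind is absent with probability at least $1/3$, and these events are pairwise negatively correlated. By Chebyshev's inequality, fewer than $|Q|/5$ are absent with probability $O(1/|Q|)=o(1)$.

By Lemma 3, distinct channels use distinct strata, so they fire independently. For an open channel, $X_j$ is a sum of two independent hypergeometric variables. Their parameters depend only on the training set, and their success fractions lie in $[\frac12-\frac3{8\sqrt r},\frac12]$. Hence

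$$\mathbb EX_j\ge r-\tfrac34\sqrt r,\qquad\operatorname{Var}X_j\ge2r\cdot\frac7{64}\cdot\frac{N-r}{N-1}\ge\frac r{10}.$$

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982]. The threshold $r+\sqrt r$ is at most six standard deviations above the mean. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives firing probability at least $1-\Phi(6)-\sqrt{10/r}$.

This is bounded away from zero once $r$ exceeds a universal constant. For the remaining values of $r$, we use $\Pr(X_j=2r)\ge(\frac18-\frac rN)^{2r}\ge16^{-2r}$ and $2r\ge r+\sqrt r$. ∎

### A.5 Proof of Theorem 5

**Choosing the codebook.** Draw all bits $\mathbf c_{p',t}(j)$ with $t\ge T_1$ independently, each equal to $1$ with probability $\mu$. Consider the array that records which channels fire at which times.

By Lemmas 3 and 4, the law of this array, given a regular training set and the codebook, does not depend on tie-breaking. Its first $T_1$ rows determine $p$ and are independent of the codebook. Its later rows depend on the codebook only through the words $\mathbf c_{p,t}$. Conditional on the training set and the array, the words with $p'\ne p$ therefore retain their original distribution.

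Let $I=\{T_1,\dots,\lfloor T/2\rfloor-1\}$ and $\omega=\lfloor\mu\pi_0m/2\rfloor$. For large $C_0$,

$$T/3\le|I|\le T/2,\qquad\omega\ge\max\{\mu\pi_0m/4,\ 200\ln n\},\qquad|Q|\le T\omega/200.$$

By Chernoff's bound, the following hold with probability $1-o(1)$:

- $|p|\ge\pi_0|Q|/10$;
- at least $\omega$ channels fire at each $t\in I$.

For the second claim, the failure probability is at most $Te^{-\mu\pi_0m/8}$. On these events, let $\mathbf o_t\in\{0,1\}^m$ indicate the first $\omega$ channels that fire at time $t\in I$. For $p'\ne p$, put

$$Y_{p'}=\sum_{t'=T_1}^{T-1}\max_{t\in I}\,\langle\mathbf o_t,\mathbf c_{p',t'}\rangle.$$

Conditional on the array, the summands are independent, and $\mathbb Ee^{\langle\mathbf o_t,\mathbf c_{p',t'}\rangle}\le e^{2\mu\omega}$. Thus $\mathbb Ee^{Y_{p'}}\le(Te^{2\mu\omega})^T\le e^{T\omega/100}$. By Markov's inequality and a union bound over at most $2^{|Q|}$ sets,

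$$Y_{p'}\le T\omega/50\quad\text{for all }p'\ne p,\tag{8}$$

except with probability $e^{-T\omega/200}$.

We can therefore fix a codebook for which regularity, the two events above, and (8) hold together with probability at least $3/4$. The same codebook works for every tie-breaking rule.

**Separating the iterate from $\mathcal C_\tau$.** Each index is drawn with conditional probability $b/n$. The expected number of draws in $I$ that repeat an earlier draw in $I$ is thus at most $b^2|I|^2/(2n)\le b|I|/8$. With probability at least $3/4$, at least $b|I|/2\ge bT/6$ distinct indices are drawn in $I$. All our events then hold together with probability at least $1/2$, and we work on their intersection.

Define $\mathbf M\in\{0,1\}^{Z\times m}$ as follows. If $z$ is drawn during $I$, let $\mathbf M_z=\mathbf o_t$ for the first such time $t$. The other rows are zero. Then $\|\mathbf M\|^2\le bT\omega$.

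By Lemmas 2 and 3, every iterate has $\mathbf x\ge\mathbf 0$, and those with $t\ge T/2+1$ have $\mathbf x\ge\mathbf M$. At least a third of the iterates are of the latter type. Each point $\mathbf w$ named in the theorem therefore satisfies $\langle\mathbf M,\mathbf x\rangle\ge bT\omega/18$.

Now let $\tau\in p$, and let $\mathbf x'$ satisfy (5) for some set $p'$ with $\tau\notin p'$. Then $p'\ne p$, and (8) gives

$$\langle\mathbf M,\mathbf x'\rangle\le b\,(T_1\omega+Y_{p'})\le bT\omega/40.$$

This bound extends to the convex hull $\mathcal C_\tau$. Since $\frac1{18}-\frac1{40}\ge\frac1{40}$, the Cauchy–Schwarz inequality and (4) give

$$\operatorname{dist}(\mathbf v,K_z)^2\ge\frac{\rho^2}k\cdot\frac{bT\omega}{1600}\ge c\min\Big\{1,\frac{\eta^2T}b\Big\}$$

for every $z$ whose kind lies in $p$. These instances have total probability $|p|/n$, which is between $ckT/n$ and $1/2$. Writing $\delta=\operatorname{dist}(\mathbf v,K)$, we obtain

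$$\mathbb E_z\tfrac12\operatorname{dist}(\mathbf v,K_z)^2\ge c'\Psi+\delta^2/4,$$

where $c'>0$ is universal and does not depend on $C_1$.

**The other terms.** Let $\bar{\mathbf l}=\mathbb E_z\mathbf l_z$. Its first block has entries in $[-an^{-5},0]$ that sum to $-a$. Its second block has all entries equal to $a\sqrt r/b$, and its other blocks vanish. Hence $\|\bar{\mathbf l}\|^2\le1/b+n^{-5}$, and $\langle\bar{\mathbf l},\cdot\rangle\ge-n^{-5}$ on $K$. It follows that

$$F(\mathbf w)-F(\mathbf 0)\ge c'\Psi+\delta^2/4-\|\bar{\mathbf l}\|\delta-n^{-5}-3\epsilon.$$

Under (W1), $\delta=0$. Under (W2), $\eta=1$ and $\delta^2/4-\|\bar{\mathbf l}\|\delta\ge-\|\bar{\mathbf l}\|^2$. In both cases, the right side is at least $c'\Psi-\eta/b-5n^{-5}$. By (3), this is at least $c'\Psi/2$ for large $C_1$. Finally, $F(\mathbf w^*)\le F(\mathbf 0)$. ∎

### A.6 Proof of Theorem 6

If (3) holds, apply Theorem 5. Excess risks are nonnegative, and the output index is at least $T/2+1$ with probability at least $1/3$.

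If (3) fails, it suffices to obtain $c\min\{1,\frac1{\eta T}+\frac\eta b\}$. We use two examples on the unit ball.

First, take $\ell(w;z)=-gw$ in one dimension, with $g=\min\{1,1/(2\eta T)\}$. All iterates are at most $1/2$, so their excess risk is at least $g/2$. This settles the case $\eta T<2$ and gives the term $1/(\eta T)$.

Next, suppose $\eta T\ge2$. Take $\ell(\mathbf w;z)=\frac12\|\mathbf w-\mathbf e_z\|^2$, with $z$ uniform on $[n^5]$. The projection is inactive, and

$$\mathbf w^t=\frac\eta b\sum_{t'<t}(1-\eta)^{t-1-t'}\sum_{s\in B^{t'}}\mathbf e_{z_s}.$$

All summands have nonnegative entries. For $t\ge T/2$, this gives

$$\|\mathbf w^t\|^2\ge\frac{\eta^2}b\sum_{i<t}(1-\eta)^{2i}\ge\frac\eta{2b}(1-e^{-1}).$$

The excess risk is $\frac12\|\mathbf w^t-\mathbb E\mathbf e_z\|^2$. Since $\|\mathbb E\mathbf e_z\|^2=n^{-5}$ and $\eta/b\ge4/n$, it is at least $c\eta/b$. At least a third of the iterates have $t\ge T/2$. We choose the example with the larger bound. ∎

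## B Proofs for the Upper Bound

### B.1 Proof of Theorem 7

The proof uses the Bregman decomposition of Carmon *et al.* [2023] and a likelihood-ratio argument of the kind underlying max-information [Dwork *et al.*, 2015]. Perturbed auxiliary trajectories appear in Neu *et al.* [2021], and chaining of information bounds appears in Asadi *et al.* [2018]. The perturbation here acts on the stratum counts.

**Step 1: empirical risk.** Let $\boldsymbol\xi^t$ be the error of the estimate in (1). It has conditional mean zero and second moment at most $4/b$. Smoothness, convexity, the projection inequality and $\eta\le1$ give the standard bound

$$f(\mathbf w^{t+1})-f(\mathbf w^*)\le\frac{\|\mathbf w^t-\mathbf w^*\|^2-\|\mathbf w^{t+1}-\mathbf w^*\|^2}{2\eta}-\langle\boldsymbol\xi^t,\mathbf w^{t+1}-\mathbf w^*\rangle.$$

The point $\mathbf w^{t+1}$ is within $\eta\|\boldsymbol\xi^t\|$ of the noiseless update, which is determined before the draw. The last term thus has expectation at most $4\eta/b$. Summing over $t$ and using $|f(\mathbf w^0)-f(\mathbf w^T)|\le2$, we obtain

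$$\mathbb E[f(\tilde{\mathbf w})-f(\mathbf w^*)]\le\frac1{2\eta T}+\frac{4\eta}b+\frac2T.\tag{9}$$

**Step 2: auxiliary runs.** All runs start at $\mathbf 0$. Let $\mathbf w_0^t$ be projected gradient descent on $F$, and let $\hat{\mathbf w}^t$ be projected gradient descent on $f$. Their update maps are nonexpansive. Therefore

$$\mathbb E\|\mathbf w^t-\hat{\mathbf w}^t\|^2\le\frac{4\eta^2T}b,\qquad\|\hat{\mathbf w}^t-\mathbf w_0^t\|\le\eta\sum_{t'<t}\|\nabla f(\mathbf w_0^{t'})-\nabla F(\mathbf w_0^{t'})\|.$$

The points $\mathbf w_0^{t'}$ are deterministic, so the last expression has second moment at most $4\eta^2T^2/n\le2\eta^2T/b$.

For $j\ge1$, define a blurred mini-batch $B_j^t$. We omit $t$ from the stratum parameters. Order each stratum uniformly at random, with $B^t$ taking its first $b_i$ elements. Let $B_j^t$ take its first $b_i+U_i$ elements, where the $U_i$ are independent and uniform on $\{-R_i,\dots,R_i\}$, and $R_i=\lfloor2^{-j}\sqrt{b_i}\rfloor$.

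Let $\mathbf w_j^t$ follow (1) with these mini-batches, still dividing by $b$. If $J$ is the least integer with $2^J>\sqrt b$, then $\mathbf w_J^t=\mathbf w^t$.

To compare the runs, put

$$\boldsymbol\Delta=\mathbf w^t-\mathbf w_j^t,\qquad\mathbf d=\frac1b\sum_{s\in B^t}\big(\nabla f_s(\mathbf w^t)-\nabla f_s(\mathbf w_j^t)\big),\qquad\boldsymbol\zeta=\frac1b\Big(\sum_{s\in B_j^t}-\sum_{s\in B^t}\Big)\nabla f_s(\mathbf w_j^t).$$

Convexity and smoothness give $\langle\boldsymbol\Delta,\mathbf d\rangle\ge\|\mathbf d\|^2$. Hence

$$\|\mathbf w^{t+1}-\mathbf w_j^{t+1}\|^2\le\|\boldsymbol\Delta-\eta\mathbf d+\eta\boldsymbol\zeta\|^2\le\|\boldsymbol\Delta\|^2+2\eta\langle\boldsymbol\Delta,\boldsymbol\zeta\rangle+2\eta^2\|\boldsymbol\zeta\|^2.$$

The contributions of the strata to $b\boldsymbol\zeta$ are conditionally independent and centered, with norms at most $2R_i$. Thus $\mathbb E\|\boldsymbol\zeta\|^2\le4^{1-j}/b$. Together with the bounds for $j=0$, this gives

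$$\mathbb E\|\mathbf w^t-\mathbf w_j^t\|^2\le12\cdot4^{-j}\,\eta^2T/b,\qquad0\le j\le J.\tag{10}$$

**Step 3: likelihood ratios.** Let $j\ge1$, and let $\beta_i$ be the probability mass function of the binomial law with parameters $|A_i|$ and $b/n$. Its mean and mode are $b_i$, and Chebyshev's inequality gives $\beta_i(b_i)\ge3/(20\sqrt{b_i})$.

Since $|A_i|\ge2b_i$, each of the first $R_i$ steps away from the mode multiplies $\beta_i$ by at least $(1-R_i/b_i)^2$. Moreover, $(1-R_i/b_i)^{2R_i}\ge1-2R_i^2/b_i\ge1/2$. Therefore $\beta_i(x)\ge1/(16\sqrt{b_i})$ for $|x-b_i|\le R_i$.

Consider the reference law under which, at each step, every index is included independently with probability $b/n$, independently of the data. Given the past and the strata, a possible value of $B_j^t$ with counts $x_i$ has likelihood ratio

$$\prod_{i=1}^k\frac1{(2R_i+1)\,\beta_i(x_i)}\le2^{(j+4)k}\le e^{4jk}.$$

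The joint law of the training set and $(B_j^0,\dots,B_j^{T-1})$ thus has density at most $e^{4jkT}$ with respect to the reference law. These mini-batches always leave at least $n/4$ indices undrawn, since $|B_j^t|\le3b/2$.

**Step 4: comparing tails.** Define

$$D_z(\mathbf w)=\ell(\mathbf w;z)-\ell(\mathbf w^*;z)-\langle\nabla\ell(\mathbf w^*;z),\mathbf w-\mathbf w^*\rangle.$$

This function is nonnegative and $1$-smooth, so $\|\nabla D_z\|^2\le2D_z$ and $\sqrt{D_z}$ is $1$-Lipschitz. Also, $D_z\le2$ on $W$.

Fix $t$, and write $\psi(z)=\sqrt{D_z(\mathbf w^t)}$ and $\psi_j(z)=\sqrt{D_z(\mathbf w_j^t)}$. Let $P$ and $P_n$ denote the population and empirical measures, and put $\Lambda_j=4jkT+3\ln n$. We claim that, with probability at least $1-1/n$,

$$P(\psi_j\ge\theta)\le16P_n(\psi_j\ge\theta)+64\Lambda_j/n\quad\text{for all }\theta\text{ and }0\le j\le J.\tag{11}$$

For $j\ge1$, work first under the reference law. Condition on the mini-batches and the drawn instances, in any case where at least $n/4$ indices are undrawn. Then $\psi_j$ is fixed, and the undrawn instances are i.i.d.

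For each integer $i\ge0$ with $2^{-i}\ge32\Lambda_j/n$, take the largest threshold $\theta_i$ with $P(\psi_j\ge\theta_i)\ge2^{-i}$. By Chernoff's bound, at least $n2^{-i}/8$ undrawn instances satisfy $\psi_j\ge\theta_i$, except with probability $e^{-\Lambda_j}$. There are at most $n$ such values of $i$.

Any set $\{\psi_j\ge\theta\}$ of probability $\alpha\ge64\Lambda_j/n$ contains one of these sets with $2^{-i}\ge\alpha/2$. Its empirical measure is then at least $\alpha/16$. By Step 3, (11) fails at level $j$ under the actual law with probability at most $e^{4jkT}ne^{-\Lambda_j}=n^{-2}$. For $j=0$, the same argument applies directly because $\psi_0$ is deterministic. Since $J+1\le n$, the claim follows.

**Step 5: chaining.** Let $\delta_j=\|\mathbf w^t-\mathbf w_j^t\|$, so that $|\psi-\psi_j|\le\delta_j$. For $\theta>0$, let $j(\theta)$ be the least $j$ with $3\delta_j\le\theta$. It exists because $\delta_J=0$, and $j(\theta)\le\sum_j\mathbb 1[\theta<3\delta_j]$. Applying (11) at level $j(\theta)$ and threshold $2\theta/3$ gives

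$$P(\psi\ge\theta)\le16P_n(\psi\ge\theta/3)+64\Lambda_{j(\theta)}/n.$$

Integrating against $2\theta\,d\theta$ over $(0,\sqrt2]$ yields

$$P\psi^2\le144P_n\psi^2+\frac{384\ln n}n+\frac{256kT}n\sum_j\min\{2,9\delta_j^2\}.\tag{12}$$

By (10), the sum has expectation $O(\ln(1+\eta^2T/b))$. The event on which (11) fails contributes at most $2/n$ to $\mathbb E[P\psi^2]$.

Finally, let $g=\langle\nabla F(\mathbf w^*),\mathbf w^t-\mathbf w^*\rangle$, which is nonnegative by optimality of $\mathbf w^*$. We have

$$F(\mathbf w^t)-F(\mathbf w^*)=g+P\psi^2,\qquad P_n\psi^2\le f(\mathbf w^t)-f(\mathbf w^*)-g+2\|\nabla f(\mathbf w^*)-\nabla F(\mathbf w^*)\|.$$

The last norm has expectation at most $2/\sqrt n$. We substitute these relations into (12), discard the term $-143g$, average over $t$, and apply (9). The remaining errors are $O(n^{-1/2})$, and $n^{-1/2}\le(bT)^{-1/2}\le\frac1{\eta T}+\frac\eta b$. This proves the bound.

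For uniform sampling, the mini-batches are already independent of the data. Step 4 then applies directly to $\psi$ with $\Lambda=3\ln n$, and the sum in (12) disappears. ∎

### B.2 Proof of Corollary 8

If $\eta^2T\le b$, then $\eta/b\le1/(\eta T)$ and $\ln(1+\eta^2T/b)=\Theta(\eta^2T/b)$. Excess risks are at most $4$, so part 1 follows from Theorems 6 and 7.

In part 2, we have $n/4\le bT\le n/2$ and $\eta\le1$. Thus $1/(\eta T)=\eta/b\le2/\sqrt n\le1/b$, while $k\eta^2T^2/(bn)=kT/n=\Theta(k/b)$. Both claims follow.

For part 3, put $\chi=k/(bn)$. We always have $\frac1{\eta T}\ge\frac{2b}n$ and $\frac1{\eta T}+\frac\eta b\ge\frac2{\sqrt{bT}}\ge\frac2{\sqrt n}$. With $S=\min\{\eta T,\sqrt{bT}\}$, we also have

$$\frac1{\eta T}+\frac\eta b+\Psi\ge\frac1S+\chi S^2\ge\chi^{1/3}.$$

Theorem 6 now gives the lower bound. For the upper bound, apply Theorem 7 with $T=\lfloor n/(2b)\rfloor$ and $\eta T=\min\{T,\sqrt n,\chi^{-1/3}\}$. For uniform sampling, take $\eta T=\min\{T,\sqrt n\}$. ∎
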